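# The Effective Delay of Hierarchical Online Convex Optimization with Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical online convex optimization, each worker sees its own data after $\tau_l$ slots and, through a master, all data after $\tau\ge\tau_l$ slots. The order of the known dynamic regret bounds depends only on $\tau$. We study how much $\tau_l$ matters when constraints may be active. The costs are smooth and strongly convex, and their minimizers have squared path-length at most a known $P$ over $T$ slots. We assume exact data, locally computable partial gradients, and unrestricted computation. Our lower bounds and comparisons need at least two workers, a condition number of at least 8, and $1\lesssim P\ll T$. Constants may depend on the number of workers.

For $\tau_l\ge1$ and every compact convex local feasible set, the network does as well, up to a constant factor, as a centralized learner with delay $\sqrt{\tau_l\tau}$. This effective delay is tight on every fixed polytope, Euclidean ball, and covariance set, where the minimax regret is $\Theta(T^{1/3}(\tau_l\tau P)^{2/3})$. It falls to $\tau_l^{1/p}\tau^{1-1/p}$ on $\ell_p$ balls of dimension at least two with $1<p<4/3$, and to $\tau_l$ on a three-dimensional power-constraint set. Over all sets in dimension $m\ge3$, the worst regret has order $\tau_l\sqrt{\min\{m,\tau/\tau_l\}TP}$, up to a factor $\sqrt{\log(3\tau/\tau_l)}$.

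## I. Introduction

Networked devices often have to act before they know the cost of their joint action. Online convex optimization (OCO) models this situation, and *dynamic regret* compares the cost incurred with that of a time-varying benchmark [2], here the per-slot minimizers. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] introduced a hierarchical version with non-separable costs. Each worker obtains its own data after a local delay $\tau_l$, and obtains global information from a master after a total delay $\tau$. Their algorithm, HiOCO, takes gradient steps at both levels.

The reason for such a hierarchy is that $\tau_l$ can be much smaller than $\tau$. Yet the bounds in [1] have the same order for every $\tau_l$. Let the costs be $L$-smooth, let $P$ bound the squared path-length of the minimizers, and let $D$ bound the gradients at the minimizers. With its free parameter optimized, and without its gradient-error and start-up terms, [1, Theorem 5(ii)] reads

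$$\mathrm{RE}_T^{\mathrm d}=O\big(L\tau^2P+D\tau\sqrt{TP}\big).\tag{1}$$

The second term comes from active constraints. It is removed in [1], following [4], by assuming that the gradients at the minimizers are small. In resource allocation, however, budgets are commonly exhausted at the optimum, and this term then dominates whenever $P\ll T$.

We ask how far (1) can be improved, and which of the two delays the dominant term should contain. Our contributions, under the model and assumptions of Section III, are the following.

- We give an algorithm whose regret on every feasible set is, for small $P/T$, of no larger order than that of the best centralized learner with delay $\sqrt{\tau_l\tau}$. The constant does not depend on the set or its dimension. A simpler version replaces the last term of (1) by $3D\sqrt{\tau_l\tau TP}$.

- We prove a lower bound for every feasible set and every pair of delays. It uses non-separability to move a worker's optimal decision without changing that worker's data. In particular, the minimax regret is $\Theta(L\tau^2P)$ when $\tau_l=0$, whereas one slot of local delay forces it to grow at least as $T^{1/3}$.

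- We match the lower bound on several families of sets with a second algorithm, based on convex body chasing. Every effective delay $\tau_l^{a}\tau^{1-a}$ with $1/2\le a\le1$ occurs. Over all sets in dimension $m\ge3$, the factor $\tau$ in the last term of (1) can be lowered to $\tau_l\sqrt{\min\{m,\tau/\tau_l\}}$, up to the square root of a logarithm, and no further.

Section II reviews earlier work and Section III states the model. Section IV treats general feasible sets, and Section V gives matching bounds. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Table I compares our results with the closest earlier bounds.

**Table I. Dynamic regret when constraints may be active.** The term $L\tau^2P$ is omitted, and our rows assume $\tau_l\ge1$ and small $P/T$.

| Reference | Delays | Local feasible set | Dynamic regret | Effective delay |
|---|---|---|---|---|
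| [4], [5] | 1 | any | $O(D\sqrt{TP})$ | – |
| HiOCO [1] | $\tau_l,\tau$ | any | $O(D\tau\sqrt{TP})$ | – |
| Theorem 2, Corollary 5 | $\tau_l,\tau$ | any | $O(D\sqrt{\tau_l\tau TP})$ | at most $\sqrt{\tau_l\tau}$ |
| Theorem 9(i) | $\tau_l,\tau$ | polytope, Euclidean ball, covariance set | $\Theta((LT)^{1/3}(D\tau_l\tau P)^{2/3})$ | $\sqrt{\tau_l\tau}$ |
| Theorem 9(ii) | $\tau_l,\tau$ | $\ell_p$ ball, $1<p<4/3$, $m\ge2$ | $\Theta(D\tau_l\tau^{p-1}T^{1-p/2}P^{p/2})$ | $\tau_l^{1/p}\tau^{1-1/p}$ |
| Theorem 9(iii) | $\tau_l,\tau$ | the set $\mathcal K_*$ in (4) | $\Theta(D\tau_l\sqrt{TP})$ | $\tau_l$ |

### A. Online Learning and OCO

For smooth and strongly convex costs, Mokhtari et al. [3] bounded the dynamic regret by the path-length of the minimizers. Zhang et al. [4] introduced the squared path-length. They proved a lower bound linear in it, and an upper bound that matches when the gradients at the minimizers are small. The squared path-length bound of Zhao and Zhang [5] keeps that condition.

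For curved costs and arbitrary comparators with ordinary path-length $\Pi$, the optimal rate is $T^{1/3}\Pi^{2/3}$, up to dimension and logarithmic factors [6], [7]. The resemblance to our rate is only formal. Our budget allows $\Pi=\sqrt{TP}$, for which those results give the larger quantity $T^{2/3}P^{1/3}$.

### B. Distributed OCO and Delayed Feedback

Dynamic regret under delayed feedback is studied in [8], [9] for a single learner, for whom each cost has one arrival time. Decentralized OCO with delays [10] concerns a sum of local costs of a common decision. The setting of [1] differs in that each cost is revealed to a worker in two stages. We know of no published lower bound for it that distinguishes the two delays.

We use several existing tools. Competitive convex body chasing with the ratios needed here is due to Sellke [11] and, up to constants, to Argue et al. [12]. Interleaving copies of an algorithm to handle delay goes back to [13]. Algorithm 1 pulls toward an anchor as in Halpern's iteration [14]. Its analysis uses the standard telescoping of squared projection steps and a gradient perturbation in the manner of Brøndsted and Rockafellar [15]. The matrix square root in Lemma 8 is suggested by the factorization in [16].

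## III. System Model and Problem Formulation

### A. System Model

There are $C$ workers and one master. In slot $t$, worker $c$ chooses $x_t^c$ from a compact convex set $\mathcal K\subset\mathbb R^m$ of diameter $R>0$. The network pays $f_t(x_t)$, where $x_t=(x_t^1,\dots,x_t^C)\in\mathcal X=\mathcal K^C$. Let $\nabla_c$ denote the gradient with respect to $x^c$.

The delays are integers with $0\le\tau_l\le\tau$ and $\tau\ge1$. In slot $t$, worker $c$ may use

- its partial gradient maps $\nabla_cf_s(\cdot)$ for $s\le t-\tau_l$, and
- the functions $f_s$ for $s\le t-\tau$, through the master.

Computation is unrestricted, and the nodes may share randomness.

This is the architecture of [1] with lossless uploads, for costs whose $c$-th partial gradient is determined by the data $\mathbf d_t^c$ of worker $c$. The main example is $f_t(x)=h(x)+\sum_ch_c(\mathbf d_t^c,x^c)$, where $h$ is a known non-separable function. The case $\tau_l=\tau$ is centralized OCO with delay $\tau$.

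### B. Problem Formulation

Let $x_t^\star$ minimize $f_t$ over $\mathcal X$. An initial point $x_0^\star\in\mathcal X$ is announced to all nodes. For $s\le0$ we set $f_s(x)=\frac L2\|x-x_0^\star\|^2$. The goal is to minimize

$$\mathrm{RE}_T^{\mathrm d}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big).$$

The following assumption is in force throughout.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient on $\mathcal X$. Moreover,

$$\|\nabla f_t(x_t^\star)\|\le D,\qquad \Pi_{2,T}^\star:=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2\le P.$$

The positive parameters $\mu,L,D,P,T$ are known.

In [1] the gradient is bounded on all of $\mathcal X$. Assumption 1 gives such a bound with constant $D+L\sqrt CR$.

### C. Performance Metric and Measure of Variation

Let $\mathcal R(\tau_l,\tau)$ be the infimum, over randomized policies, of the worst expected regret over initial points and cost sequences satisfying Assumption 1. We call $\sigma=\sigma(\tau_l,\tau)$ an *effective delay* if

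$$\mathcal R(\tau_l,\tau)=\Theta\big(\mathcal R(\lceil\sigma\rceil,\lceil\sigma\rceil)\big)$$

whenever $P\ge12R^2$ and $P/T$ is sufficiently small, with constants that do not depend on the delays. We write

$$\gamma=\tau_l/\tau,\qquad r=\tau\sqrt{P/T}.$$

Thus $r$ is the distance covered in $\tau$ slots by a minimizer that spends its budget evenly. The next assumption is needed only where a lower bound is involved.

**Assumption 2.** $C\ge2$, $L\ge8\mu$, $P\ge12R^2$, $r\le R/3$, and $Dr^2\le LR^3$.

The last two conditions hold once $P/T$ is small.

We measure the geometry of $\mathcal K$ by a one-slot game. Call $(z,g)$ an *$H$-pair* if $\|g\|\le H$ and $z$ minimizes $\langle g,\cdot\rangle$ over $\mathcal K$. For such a pair and $x\in\mathcal K$, both terms of

$$\phi(x;z,g)=\langle g,x-z\rangle+L\|x-z\|^2$$

are nonnegative. Define

$$W_{\mathcal K}(H,s)=\sup\ \min_{x\in\mathcal K}\ \mathbb E\,\phi(x;z,g),\tag{2}$$

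where the supremum is over finitely supported random $H$-pairs with $\mathbb E\|z-\mathbb Ez\|^2\le s^2$. This quantity is nondecreasing in $H$ and $s$.

## IV. Hierarchical OCO on General Feasible Sets

### A. Algorithm Description

Algorithm 1 is defined for $\tau_l\ge1$ and takes a map $S:\mathcal K\to\mathcal K$ as a parameter.

> **Algorithm 1.**
>
> *Master node.* Compute $y_t=x_{t-\tau}^\star$ and deliver it to the workers for slot $t$.
>
> *Worker node $c$.* Set $q_s^c=x_0^{\star c}$ for $s\le0$. In slot $t$:
>
> 1. If $s=t-\tau_l\ge1$, compute $q_s^c=\operatorname{proj}_{\mathcal K}\big(u_s^c-\frac\gamma L\nabla_cf_s(y_s)\big)$.
> 2. Set $u_t^c=(1-\gamma)\,q_{t-\tau_l}^c+\gamma\,y_t^c$.
> 3. Execute $x_t^c=S(u_t^c)$.

A HiOCO worker restarts from the master's point in every slot. Here the worker keeps its own state for about $\tau$ slots, so it remembers a recently active constraint until the master's information catches up.

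### B. Dynamic Regret Bounds

The game (2) supplies a suitable map $S$.

**Lemma 1.** For every $\rho>0$ there is a map $S_\rho:\mathcal K\to\mathcal K$ such that, for every $u\in\mathcal K$ and every $D$-pair $(z,g)$,

$$\phi(S_\rho(u);z,g)\le W_{\mathcal K}(D,\rho)\Big(1+\frac{\|z-u\|^2}{\rho^2}\Big).\tag{3}$$

*Proof:* See Appendix A.

**Theorem 2.** The following bounds hold for every $\mathcal K$.

(i) If $\tau_l\ge1$, Algorithm 1 with $S=S_{\sqrt\gamma r}$ satisfies
$$\mathrm{RE}_T^{\mathrm d}\le2(C+9)\,T\,W_{\mathcal K}(D,\sqrt\gamma\,r)+23L\tau^2P/\gamma.$$

(ii) If $\tau_l\ge1$, Algorithm 1 with $S$ equal to the identity satisfies
$$\mathrm{RE}_T^{\mathrm d}\le9L\tau^2\Pi_{2,T}^\star+3\Big(\tau_l\tau\,\Pi_{2,T}^\star\sum_{t=1}^T\|\nabla f_t(x_t^\star)\|^2\Big)^{1/2}.$$

(iii) If $\tau_l=0$, the decisions $x_t=\operatorname{proj}_{\mathcal X}(y_t-\nabla f_t(y_t)/L)$, with $y_t=x_{t-\tau}^\star$, satisfy $\mathrm{RE}_T^{\mathrm d}\le\frac L2\tau^2\Pi_{2,T}^\star$.

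*Proof:* See Appendix B.

The algorithms in (ii) and (iii) do not use $D$, $P$, or $T$. Part (iii) follows from the classical projected gradient inequality and is included for comparison.

We now turn to the lower bound. Its case $k=1$ applies to every set, and larger $k$ will give the dependence on dimension.

**Theorem 3.** Let Assumption 2 hold and let $\mathcal K=\mathcal K_0^k$. Suppose that either $k=1$, or $\tau_l\ge1$ and $k\le\tau/(2\tau_l)$. Then

$$\mathcal R(\tau_l,\tau)\ge10^{-4}\,T\,W_{\mathcal K_0}\big(k\gamma D,\ r/\sqrt k\big).$$

The costs in the proof are quadratics with a fixed, known Hessian.

*Proof:* See Appendix C.

To apply Theorem 3 we need lower bounds on $W$. One of them concerns the set

$$\mathcal K_*=\{x\in\mathbb R^3:\ \|x\|_\infty\le1,\ \|x\|^2\le2\},\tag{4}$$

which describes three amplitudes under a peak-power and a total-power limit.

**Lemma 4.**

(i) For every $\mathcal K$, if $0<s\le R/2$ and $Hs^2\le LR^3$, then
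$$W_{\mathcal K}(H,s)\ge\max\{Ls^2,\ \tfrac12L^{1/3}(Hs^2)^{2/3}\}.$$

(ii) If $\mathcal K$ is the unit $\ell_p$ ball, with $m\ge2$ and $1<p\le2$, then $W_{\mathcal K}(H,s)\ge\frac{p-1}{2p}Hs^p$ for $0<s\le1$.

(iii) If $0<s\le\lambda$, then $W_{\lambda\mathcal K_*}(H,s)\ge Hs/24$.

*Proof:* See Appendix D.

### C. Discussion on the Dynamic Regret Bounds

Define

$$B=L\tau^2P+(LT)^{1/3}(D\tau_l\tau P)^{2/3}=T\big(Lr^2+L^{1/3}(\gamma Dr^2)^{2/3}\big).$$

**Corollary 5.** Under Assumption 2, the following hold for every $\mathcal K$, with absolute constants.

(i) $\mathcal R(\tau_l,\tau)=\Omega(B)$, and $\mathcal R(0,\tau)=\Theta(L\tau^2P)$.

(ii) If $\tau_l\ge1$ and $Lr\le\gamma^{5/2}D$, then, with $\sigma=\lceil\sqrt{\tau_l\tau}\rceil$,
$$\mathcal R(\tau_l,\tau_l)\le\mathcal R(\tau_l,\tau)\le O(C)\cdot\mathcal R(\sigma,\sigma).$$

*Proof:* Claim (i) follows from Theorem 3 with $k=1$, Lemma 4(i), and Theorem 2(iii).

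The first inequality in (ii) holds because earlier information cannot hurt. For the second, Lemma 4(i) and the condition on $r$ give

$$W_{\mathcal K}(D,\sqrt\gamma r)\ge\tfrac12L^{1/3}(\gamma Dr^2)^{2/3}\ge Lr^2/(2\gamma).$$

Theorem 2(i) therefore yields $\mathcal R(\tau_l,\tau)\le(2C+64)\,T\,W_{\mathcal K}(D,\sqrt\gamma r)$. Now use $\sqrt\gamma r\le\sigma\sqrt{P/T}$ and apply Theorem 3 with both delays equal to $\sigma$. Assumption 2 still holds because $\sigma\le\tau$. ∎

**Remark 1.** When constraints may be active, zero and positive local delay differ in order. For fixed $P$, the minimax regret is bounded in $T$ if $\tau_l=0$ and is $\Omega(T^{1/3})$ if $\tau_l\ge1$.

**Remark 2.** HiOCO with local steps and a fixed step size $1/\alpha\le1/L$ does not reach the rate $T^{1/3}$, even on $\mathcal K=[0,R]$. Let $\tau_l\ge1$ and $\epsilon^2=\tau_lP/(2T)$. Let one worker's cost alternate every $\tau_l$ slots between $\frac L2(x-\epsilon)^2$ and $\frac L2x^2+Dx$, and keep the other workers' costs separate and fixed. After start-up, whenever the second cost is charged, the last local step has used the first one, so $x\ge L\epsilon/\alpha$. The regret is thus $\Omega\big((L/\alpha)D\sqrt{\tau_lTP}\big)$.

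## V. Extension to Matching Bounds

Algorithm 1 controls the squares of a worker's corrections. To get below the geometric mean, we also control their sum, using the following result.

**Lemma 6** ([11, Theorem 1.1])**.** There is a deterministic online algorithm that starts at a given point of $\mathbb R^m$, receives up to $N\ge2$ nonempty closed convex sets, and moves into each set as it arrives. Its total movement is at most $\min\{m,O(\sqrt{m\log N})\}$ times the length of the shortest path from the same start that visits the sets in order.

Call this algorithm a *chaser*. Let $\chi\ge1$ be its ratio for $N=\lceil2\tau/\tau_l\rceil$.

We also need maps $S$ that tolerate approximate minimizers. Write $\ell_g(x)=\langle g,x\rangle-\min_{w\in\mathcal K}\langle g,w\rangle$. Let $\omega\ge0$ satisfy $\omega(0)=0$, with $\omega(s)/s$ nondecreasing and $\omega(s)/s^2$ nonincreasing. A map $S:\mathcal K\to\mathcal K$ is a *$(\theta,\omega)$-rounding* if, for all $u,q\in\mathcal K$ and all $g$,

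$$\|S(u)-u\|\le\theta,\qquad \ell_g(S(u))\le4\ell_g(q)+\|g\|\,\omega(\|u-q\|).\tag{5}$$

The identity is a rounding with $\theta=0$ and $\omega(s)=s$.

> **Algorithm 2.** For each block of slots $i\tau<t\le(i+1)\tau$, $i\ge0$, start afresh as follows.
>
> *Master node.* Deliver $y=x^\star_{(i-1)\tau}$.
>
> *Worker node $c$.* For slots $s$ in the window $(i-1)\tau<s\le\min\{(i+1)\tau,T\}$, let $Q_s(\rho)$ be the set of $q\in\mathcal K$ with
> $$\|q-y^c\|\le\rho,\qquad\langle\nabla_cf_s(y),q-w\rangle\le L\rho\,(\rho+\|w-y^c\|)\quad\text{for all }w\in\mathcal K.$$
> Treat each residue class of the window modulo $\tau_l$ separately.
>
> 1. For each scale $\rho\in\{r,2r,4r,\dots\}$, run a chaser from $y^c$ on the sets $Q_s(\rho)$ of that class.
> 2. Retire the chaser if a set is empty or if its total movement exceeds $\chi\rho$.
> 3. Let $q_s$ be the position, after request $s$, of the unretired chaser of smallest scale.
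>
> In slot $t$ of the block, execute $x_t^c=S(q_{t-\tau_l})$.

**Theorem 7.** Let $\tau_l\ge1$ and $T\ge\tau$. If $S$ is a $(\theta,\omega)$-rounding, then Algorithm 2 satisfies

$$\mathrm{RE}_T^{\mathrm d}\le CT\big(L\theta^2+360Lr^2+216\,\chi\,\gamma D\,\omega(r)\big).$$

*Proof:* See Appendix E.

In both Theorem 7 and Theorem 3, the gradient bound $D$ appears multiplied by $\gamma$. It remains to find good roundings. By a *covariance set* we mean $\{X\succeq0:\operatorname{tr}X\le1\}$ in a space of real symmetric matrices with the Frobenius norm.

**Lemma 8.** For each set below there is a constant $A_{\mathcal K}$ such that, for every $\theta\in(0,R]$, a $(\theta,\omega)$-rounding exists with

(i) $\omega(s)=A_{\mathcal K}\,s^2/\theta$, if $\mathcal K$ is a polytope or a covariance set;

(ii) $\omega(s)=A_{\mathcal K}(s^p+s^2/\theta)$, if $\mathcal K$ is a unit $\ell_p$ ball with $1<p\le2$.

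*Proof:* See Appendix F.

**Theorem 9.** Let Assumption 2 hold. For all $0\le\tau_l\le\tau$, with constants depending only on $C$ and $\mathcal K$:

(i) If $\mathcal K$ is a polytope, a covariance set, or the unit Euclidean ball, then $\mathcal R(\tau_l,\tau)=\Theta(B)$.

(ii) If $\mathcal K$ is the unit $\ell_p$ ball, with $m\ge2$ and $1<p\le2$, then
$$\mathcal R(\tau_l,\tau)=\Theta\big(B+D\tau_l\tau^{p-1}T^{1-p/2}P^{p/2}\big).$$

(iii) If $\mathcal K=\mathcal K_*$, then $\mathcal R(\tau_l,\tau)=\Theta\big(L\tau^2P+D\tau_l\sqrt{TP}\big)$.

*Proof:* Corollary 5(i) covers $\tau_l=0$, so let $\tau_l\ge1$. The last terms in (ii) and (iii) equal $T\gamma Dr^p$ and $T\gamma Dr$. All the lower bounds follow from Theorem 3 with $k=1$ and Lemma 4 with $(H,s)=(\gamma D,r)$. In (ii) and (iii) we have $r\le R/3<1$, as Lemma 4 requires.

For the upper bounds, apply Theorem 7 with $\chi\le m$. In (iii), take $S$ to be the identity. Otherwise, use Lemma 8 with $\theta=(\gamma Dr^2/L)^{1/3}\le R$, for which $\gamma Dr^2/\theta=L\theta^2$. For the Euclidean ball, the additional term is $T\gamma Dr^2=TL\theta^3\le RB$. ∎

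Comparing these formulas with their values at equal delays, as $P/T\to0$, gives the effective delays in Table I. In (ii), the last term dominates in this limit when $p<4/3$.

Our final result concerns bounds that, like (1), hold for all feasible sets.

**Theorem 10.** Let Assumption 2 hold, with $\tau_l\ge1$ and $m\ge3$. Let $\mathcal R_m$ be the supremum of $\mathcal R(\tau_l,\tau)$ over compact convex sets $\mathcal K\subset\mathbb R^m$ of diameter $R$. With constants depending only on $C$,

$$\mathcal R_m=\Omega\Big(L\tau^2P+D\tau_l\sqrt{\min\{m,\ \tau/\tau_l\}\,TP}\Big),$$

$$\mathcal R_m=O\Big(L\tau^2P+D\tau_l\sqrt{\min\{m^2,\ m\log(3\tau/\tau_l),\ \tau/\tau_l\}\,TP}\Big).$$

*Proof:* For the upper bound, take the better of Theorem 2(ii) and Theorem 7 with the identity.

For the lower bound, Corollary 5(i) gives the first term. For the second, let

$$k=\max\big\{1,\lfloor\min\{m/3,\ \tau/(2\tau_l)\}\rfloor\big\}\ge\tfrac16\min\{m,\tau/\tau_l\},\qquad\lambda=R/\sqrt{8k}.$$

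The set $(\lambda\mathcal K_*)^k$ has diameter $R$ and embeds in $\mathbb R^m$. Since $r/\sqrt k\le\lambda$, Theorem 3 and Lemma 4(iii) give regret $\Omega(T\sqrt k\,\gamma Dr)=\Omega(D\tau_l\sqrt{kTP})$. ∎

**Remark 3.** The two bounds in Theorem 10 match for bounded $m$, and also for $m\ge\tau/\tau_l$. The best replacement for $\tau$ in the last term of (1) is therefore $\tau_l$ in each fixed dimension $m\ge3$. It is $\sqrt{\tau_l\tau}$ if the constant must not depend on the dimension, and Theorem 2(ii) attains this.

## VI. Conclusions

With active constraints and slowly moving minimizers, timely local data reduce the delay of a hierarchical network from $\tau$ to at most the order of $\sqrt{\tau_l\tau}$. Whether a further reduction is possible depends on the feasible set, and we have given matching bounds that realize every exponent between this geometric mean and $\tau_l$.

For an arbitrary set we only bracket the effective delay, and Theorem 10 leaves a gap of the square root of a logarithm in intermediate dimensions. We have not treated compressed data or the computational cost of $S_\rho$ and the chasers. Our lower bounds do not cover condition numbers below 8.

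## Appendix A: Proof of Lemma 1

Fix $u$ and write $W=W_{\mathcal K}(D,\rho)$. Take any finitely supported law on $D$-pairs, and define $\lambda$ by $\mathbb E\|z-u\|^2=\lambda\rho^2$. Give this law weight $1/(1+\lambda)$ and put the remaining weight on the pair $(u,0)$. The mixture has variance at most $\rho^2$.

Since $\phi\ge0$, definition (2) implies $\min_x\mathbb E\phi(x;z,g)\le(1+\lambda)W$ under the original law. Equivalently,

$$\min_{x\in\mathcal K}\mathbb E\big[\phi(x;z,g)-W\|z-u\|^2/\rho^2\big]\le W.$$

The expression is continuous and convex in $x$, and linear in the law. By the minimax theorem for convex–concave functions on compact convex sets [17], each finite family of $D$-pairs admits one point $x\in\mathcal K$ that satisfies (3) for all its members. Each pair imposes a closed condition on $x$, and $\mathcal K$ is compact. Hence one point works for all pairs, and we call it $S_\rho(u)$. ∎

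## Appendix B: Proof of Theorem 2

Write $z_t=x_t^\star$, $g_t=\nabla f_t(z_t)$, and $A=\tau\sqrt{\Pi_{2,T}^\star}$. Smoothness gives

$$f_t(x)-f_t(z_t)\le\langle g_t,x-z_t\rangle+\tfrac L2\|x-z_t\|^2.\tag{6}$$

For a scalar sequence, $\|\cdot\|$ denotes the Euclidean norm over $1\le t\le T$. Let $a_t=\|z_t-z_{t-\tau}\|$ and $b_t=\|z_t-z_{t-\tau_l}\|$. The Cauchy–Schwarz inequality gives $\|a\|\le A$ and $\|b\|\le\gamma A$.

We first prove (iii). The point $x_t$ minimizes $f_t(y_t)+\langle\nabla f_t(y_t),x-y_t\rangle+\frac L2\|x-y_t\|^2$ over $\mathcal X$. This function is at least $f_t$, and by convexity its value at $z_t$ is at most $f_t(z_t)+\frac L2a_t^2$. Summing over $t$ proves (iii).

Now let $\tau_l\ge1$ and stack the workers' vectors. For the analysis, define

$$v_t=\operatorname{proj}_{\mathcal X}\big(u_t-\tfrac\gamma Lg_t\big),\qquad g_t'=g_t+\tfrac L\gamma(v_t-u_t).$$

By the optimality condition for the projection, $v_t^c$ minimizes $\langle g_t'^c,\cdot\rangle$ over $\mathcal K$. Since $u_t^c\in\mathcal K$,

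$$\|g_t'^c\|=\tfrac L\gamma\operatorname{dist}\big(u_t^c-\tfrac\gamma Lg_t^c,\ \mathcal K\big)\le\|g_t^c\|\le D.$$

Thus $(v_t^c,g_t'^c)$ is a $D$-pair. Also, $\|q_t-v_t\|\le\gamma a_t$, because the projection is nonexpansive and $\nabla f_t$ is $L$-Lipschitz.

Put $\alpha_t=\|u_t-z_t\|$, $\beta_t=\|v_t-z_t\|$, and $e_t=\|u_t-v_t\|$. Then

$$0\overset{(a)}\le\langle g_t,v_t-z_t\rangle\overset{(b)}\le\tfrac L\gamma\langle u_t-v_t,v_t-z_t\rangle=\tfrac L{2\gamma}(\alpha_t^2-\beta_t^2-e_t^2),\tag{7}$$

where (a) is the optimality of $z_t$ and (b) is $\langle g_t',v_t-z_t\rangle\le0$.

With $a_s=\beta_s=0$ for $s\le0$, Step 2 of the algorithm gives

$$\alpha_t\le(1-\gamma)\big(\beta_{t-\tau_l}+\gamma a_{t-\tau_l}+b_t\big)+\gamma a_t.$$

Hence $\|\alpha\|\le(1-\gamma)\|\beta\|+3\gamma A$. By convexity of the square, $\|\alpha\|^2\le(1-\gamma)\|\beta\|^2+9\gamma A^2$. Together with (7), this yields

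$$\|\beta\|\le\|\alpha\|\le3A,\qquad\|e\|^2\le\|\alpha\|^2-\|\beta\|^2\le9\gamma A^2.\tag{8}$$

For (ii), we have $x_t=u_t$. By (6) and (7), the regret in slot $t$ is at most

$$\|g_t\|e_t+\tfrac L{2\gamma}(\alpha_t^2-\beta_t^2)+\tfrac L2\alpha_t^2.$$

Sum over $t$, and use Cauchy–Schwarz, (8), and $\gamma A^2=\tau_l\tau\Pi_{2,T}^\star$.

For (i), we have

$$\begin{aligned}
f_t(x_t)-f_t(z_t)&\overset{(a)}\le\langle g_t',x_t-v_t\rangle+\tfrac L\gamma e_t\|x_t-z_t\|+\tfrac L2\|x_t-z_t\|^2\\
&\overset{(b)}\le\langle g_t',x_t-v_t\rangle+L\|x_t-z_t\|^2+\tfrac L{2\gamma^2}e_t^2\\
&\overset{(c)}\le2\sum_c\phi(x_t^c;v_t^c,g_t'^c)+2L\beta_t^2+\tfrac L{2\gamma^2}e_t^2.
\end{aligned}$$

Here (a) uses (6), the definition of $g_t'$, and $\langle g_t',v_t-z_t\rangle\le0$. Step (b) is Young's inequality. Step (c) uses $\|x_t-z_t\|^2\le2\|x_t-v_t\|^2+2\beta_t^2$ and $\langle g_t',x_t-v_t\rangle\ge0$.

By Lemma 1, the sum over $c$ is at most $W_{\mathcal K}(D,\sqrt\gamma r)\big(C+e_t^2/(\gamma r^2)\big)$. Since $A^2\le\tau^2P=Tr^2$, summing over $t$ and applying (8) gives

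$$\mathrm{RE}_T^{\mathrm d}\le2(C+9)\,T\,W_{\mathcal K}(D,\sqrt\gamma r)+\Big(18+\frac9{2\gamma}\Big)L\tau^2P.$$

As $\gamma\le1$, this proves (i). ∎

## Appendix C: Proof of Theorem 3

Fix a law on pairs $(z,g)$ that is admissible for $W_{\mathcal K_0}(k\gamma D,r/\sqrt k)$. Let $V=\min_{x\in\mathcal K_0}\mathbb E\phi(x;z,g)$ and $y=(\mathbb Ez,\dots,\mathbb Ez)\in\mathcal K$. We construct a random cost sequence, always satisfying Assumption 1, on which every policy has expected regret at least $TV/9216$. Assume first that $\tau_l\ge1$.

*Costs.* The data of worker 1 are a price vector $\pi_t$, and the data of worker 2 are a target $\zeta_t\in\mathcal K$. Set $x_0^\star=(y,\dots,y)$ and

$$f_t(x)=\langle\pi_t,x^1\rangle+\frac L6\Big(\|x^1-x^2\|^2+\|x^2-\zeta_t\|^2+\sum_{c\ge3}\|x^c-y\|^2\Big).$$

The eigenvalues of the Hessian are among $L/3$ and $L(3\pm\sqrt5)/6$, so they lie in $[L/8,L]$. The map $\nabla_1f_t(x)=\pi_t+\frac L3(x^1-x^2)$ does not involve $\zeta_t$.

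We will ensure that $\|\pi_t\|\le D$ and that $\zeta_t$ minimizes $\langle\pi_t,\cdot\rangle$ over $\mathcal K$. Then $x_t^\star=(\zeta_t,\zeta_t,y,\dots,y)$, the gradient there has norm $\|\pi_t\|$, and

$$f_t(x)-f_t(x_t^\star)\ge\langle\pi_t,x^1-\zeta_t\rangle+\tfrac L{12}\|x^1-\zeta_t\|^2.\tag{9}$$

*One round.* A round has $2\tau$ slots. Draw independent pairs $(z_i,g_i)$, $i=1,\dots,k$, from the fixed law, and let $Z=(z_1,\dots,z_k)$. The target moves from $y$ to $Z$ in $\lceil\tau/2\rceil$ equal steps, stays at $Z$ through slot $\tau$ of the round, and returns to $y$ in $\tau$ equal steps. Since two workers' optimal decisions move, the round adds at most $6\|Z-y\|^2/\tau$ to $\Pi_{2,T}^\star$. This is always at most $6R^2/\tau$, and its mean is at most $6r^2/\tau$.

The target equals $Z$ in the last $M=\lfloor\tau/2\rfloor+1$ of the first $\tau$ slots. Put $w=\lceil\tau_l/2\rceil$ and $F=\lfloor M/(kw)\rfloor$. The hypothesis on $k$ gives $kw\le M$. Hence $F\ge1$ and

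$$\tau/4\le kFw\le\tau.\tag{10}$$

Divide the first $kFw$ of these $M$ slots into $k$ consecutive stages, each consisting of $F$ frames of $w$ slots. For stage $i$, independently draw $J_i$ uniformly from $\{1,\dots,F\}$. During frame $J_i$ of that stage, the $i$-th component of the price is $g_i/(k\gamma)$. All other price components, and all prices in other slots, are zero. Both requirements on $(\pi_t,\zeta_t)$ hold.

*Regret in one round.* Consider a slot $t$ in frame $j\le\lceil F/2\rceil$ of stage $i$. Worker 1 has no global information about the current round, because $t$ is among its first $\tau$ slots. It has not seen a price of the current frame, because $w\le\tau_l$.

Thus, on the event $J_i\ge j$, the $i$-th component of $x_t^1$ equals a point $\xi\in\mathcal K_0$ determined by earlier rounds, earlier stages, and the policy's randomness. All of these are independent of $(z_i,g_i,J_i)$. Condition on them. Every component contributes nonnegatively to both terms of (9), so the expected regret in slot $t$ is at least

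$$\frac1{Fk\gamma}\,\mathbb E\langle g_i,\xi-z_i\rangle+\Pr(J_i\ge j)\,\frac L{12}\,\mathbb E\|\xi-z_i\|^2\ge\frac V{24}.$$

The last step uses $\Pr(J_i\ge j)\ge1/2$ and $1/(Fk\gamma)\ge w/\tau_l\ge1/2$, which follows from (10). By (10), there are at least $\tau/8$ such slots. A round therefore costs at least $\tau V/192$ in expectation, conditionally on the earlier rounds.

If $\tau_l=0$, then $g=0$ and we set all prices to zero. Worker 1 learns nothing about $Z$ in the first $\tau$ slots. By (9), each of the $M$ slots above costs at least $V/12$, so the same bound holds.

*Budget.* Schedule $N=\lfloor T/(24\tau)\rfloor+1$ rounds. They fit in the horizon, since Assumption 2 gives $T=\tau^2P/r^2\ge108\tau^2$. Run a round only if the earlier rounds have used at most $P/2$ of the budget. In all other slots, set $\pi_t=0$ and $\zeta_t=y$. Since $6R^2/\tau\le P/2$, we always have $\Pi_{2,T}^\star\le P$.

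The expected budget used before any scheduled round is at most

$$\frac T{24\tau}\cdot\frac{6r^2}\tau=\frac P4.$$

By Markov's inequality, each round is run with probability at least $1/2$. The regret is nonnegative in every slot, so its total expectation is at least

$$\frac T{24\tau}\cdot\frac12\cdot\frac{\tau V}{192}=\frac{TV}{9216}.$$

Taking the supremum over admissible laws completes the proof. ∎

## Appendix D: Proof of Lemma 4

(i) Two equally likely points of $\mathcal K$ at distance $2s$, with $g=0$, give $W_{\mathcal K}(H,s)\ge Ls^2$.

Let $\theta=(Hs^2/L)^{1/3}\le R$. It remains to prove the bound $L\theta^2/2$, and we may assume $\theta^2>2s^2$. Choose $z_0,z_1\in\mathcal K$ at distance $R$ and put $n=(z_1-z_0)/R$. For $x\in\mathcal K$,

$$b:=\langle n,x-z_0\rangle=R-\langle n,z_1-x\rangle\ge0,$$

so $(z_0,Hn)$ is an $H$-pair. Give it probability $s^2/\theta^2<1/2$, and give the remaining probability to $(z_0+\theta n,0)$. The variance is at most $s^2$. Since $Hs^2/\theta^2=L\theta$,

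$$\mathbb E\phi(x;z,g)\ge L\theta b+\tfrac L2(b-\theta)^2\ge\tfrac L2\theta^2.$$

(ii) Let $b=(1-s^p)^{1/p}$, and set

$$z_\pm=(\pm s,b,0,\dots,0),\qquad\nu_\pm=(\pm s^{p-1},b^{p-1},0,\dots,0).$$

By Hölder's inequality, $z_\pm$ maximizes $\langle\nu_\pm,\cdot\rangle$ over the ball, with value 1. Also $\|\nu_\pm\|\le2$. Take the $H$-pairs $(z_\pm,-H\nu_\pm/2)$ with equal probability. The variance is $s^2$, and

$$\mathbb E\langle g,x-z\rangle=\tfrac H2(1-b^{p-1}x_2)\ge\tfrac H2\big(1-(1-s^p)^{1-1/p}\big)\ge\tfrac{p-1}{2p}Hs^p.$$

(iii) We use only the linear term of $\phi$, so by scaling we may take $\lambda=1$. Let $b=\sqrt{2s-s^2}\le1$, and set

$$o=(1,1,0),\qquad z_1=(1,1-s,b),\qquad z_2=(1-s,1,b).$$

These points lie in $\mathcal K_*$ and have squared norm 2. Put

$$g_1=-\tfrac H3\big((1,0,0)+z_1\big),\qquad g_2=-\tfrac H3(0,1,0).$$

The point $z_1$ maximizes both $x_1$ and $\langle z_1,x\rangle$ over $\mathcal K_*$, and $z_2$ maximizes $x_2$. Hence $(z_1,g_1)$ and $(z_2,g_2)$ are $H$-pairs. Take them with equal probability, so that the variance is $s^2/2$. For $x\in\mathcal K_*$, the bound $\|x\|^2\le2$ gives

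$$\begin{aligned}
\mathbb E\langle g,x-z\rangle&=\tfrac H6\big(2-\langle o,x\rangle+2-\langle z_1,x\rangle\big)\\
&\ge\tfrac H{12}\big(\|x-o\|^2+\|x-z_1\|^2\big)\ge\tfrac H{24}b^2\ge\tfrac H{24}s.
\end{aligned}$$

This completes the proof. ∎

## Appendix E: Proof of Theorem 7

Fix a block $i$ and a worker $c$. Let $r_i$ be the sum of $\|x_s^\star-x_{s-1}^\star\|$ over the window, and let $\bar r_i$ be the smallest scale that is at least $r_i$. Write $z_s=x_s^{\star c}$ and $g_s=\nabla_cf_s(x_s^\star)$. Because $\mathcal X$ is a product, $z_s$ minimizes $\langle g_s,\cdot\rangle$ over $\mathcal K$. Throughout the window,

$$\|z_s-y^c\|\le\bar r_i,\qquad\|\nabla_cf_s(y)-g_s\|\le L\bar r_i.\tag{11}$$

*The chaser of scale $\bar r_i$ is never retired.* Each $Q_s(\rho)$ is closed and convex. For $w\in\mathcal K$, (11) and the optimality of $z_s$ give

$$\langle\nabla_cf_s(y),z_s-w\rangle\le L\bar r_i\|z_s-w\|\le L\bar r_i(\bar r_i+\|w-y^c\|).$$

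Hence $z_s\in Q_s(\bar r_i)$. In each residue class, the points $z_s$ form a feasible path from $y^c$ of length at most $r_i$. By Lemma 6, this chaser moves at most $\chi\bar r_i$.

It follows that each $q_s$ lies in $Q_s(\rho)$ for some $\rho\le\bar r_i$. Taking $w=z_s$ in the definition of that set, and using (11), we obtain

$$\|q_s-y^c\|\le\bar r_i,\qquad\ell_{g_s}(q_s)\le\langle\nabla_cf_s(y),q_s-z_s\rangle+2L\bar r_i^2\le4L\bar r_i^2.\tag{12}$$

*Movement.* Within one residue class, the selected scale never decreases. The points $q_s$ move at most $\chi\rho$ while they follow scale $\rho$, and at most $2\rho$ when they switch to it. Summing over scales bounds their movement by $2(\chi+2)\bar r_i\le6\chi\bar r_i$.

For $t$ in the block, put $e_t=\|q_t-q_{t-\tau_l}\|$, where both points belong to this block's window. There are $\tau_l$ residue classes, so $\sum_te_t\le6\chi\tau_l\bar r_i$. Also $e_t\le2\bar r_i$. The two monotonicity properties of $\omega$, with $\bar r_i\ge r$, give

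$$\sum_t\omega(e_t)\le\frac{\omega(2\bar r_i)}{2\bar r_i}\sum_te_t\le3\chi\tau_l\,\omega(2\bar r_i)\le12\chi\tau_l\frac{\bar r_i^2}{r^2}\,\omega(r).\tag{13}$$

*Regret.* By (5), (11), and (12), worker $c$'s share of the right side of (6) in slot $t$ is

$$\begin{aligned}
\ell_{g_t}(x_t^c)+\tfrac L2\|x_t^c-z_t\|^2&\le16L\bar r_i^2+D\omega(e_t)+\tfrac L2(\theta+2\bar r_i)^2\\
&\le L\theta^2+20L\bar r_i^2+D\omega(e_t).
\end{aligned}\tag{14}$$

Each window has at most $2\tau$ slots, and each slot lies in at most two windows. Hence $\sum_ir_i^2\le4\tau P$. Since $\bar r_i\le\max\{r,2r_i\}$, $T\ge\tau$, and $\tau P=Tr^2/\tau$,

$$\sum_i\bar r_i^2\le\lceil T/\tau\rceil r^2+16\tau P\le18Tr^2/\tau.$$

Summing (14) over slots, blocks, and workers, and using (13), proves the theorem. ∎

## Appendix F: Proof of Lemma 8

For every sufficiently small $\epsilon>0$, we construct a rounding with displacement $O(\epsilon)$ and with $\omega$ of the stated form, with $\epsilon$ in place of $\theta$. Taking $\epsilon$ to be a small constant multiple of $\theta\in(0,R]$ then proves the lemma.

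(i) Let $\mathcal S=\{X\in\mathbb R^{n\times n}:X\succeq0,\ \operatorname{tr}X=1\}$. For a suitable $n$, there are an affine map $\Phi:\mathcal S\to\mathcal K$ and a Lipschitz map $\Psi:\mathcal K\to\mathcal S$ with $\Phi\circ\Psi$ equal to the identity.

- For a polytope, fix a triangulation with vertices $v_1,\dots,v_n$. Let $\Phi(X)=\sum_jX_{jj}v_j$, and let $\Psi$ put the barycentric coordinates on the diagonal. The map $\Psi$ is continuous and piecewise affine on a convex set, so it is Lipschitz.
- For a covariance set, let $\Phi$ delete the last row and column, and let $\Psi(X)=X\oplus(1-\operatorname{tr}X)$.

Let $\epsilon\le1/(2n)$ and $\varphi(a)=\min\{\sqrt a,\ a/\sqrt\epsilon\}$ for $a\ge0$. This function is $\epsilon^{-1/2}$-Lipschitz, and $a-\epsilon\le\varphi(a)^2\le a$. If $U,Q\in\mathcal S$ have orthonormal eigenpairs $(a_j,\xi_j)$ and $(b_h,\eta_h)$, then

$$\|\varphi(U)-\varphi(Q)\|_F^2=\sum_{j,h}\big(\varphi(a_j)-\varphi(b_h)\big)^2\langle\xi_j,\eta_h\rangle^2\le\|U-Q\|_F^2/\epsilon.\tag{15}$$

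Define $S_0(U)=\varphi(U)^2/\operatorname{tr}\varphi(U)^2$ and $S=\Phi\circ S_0\circ\Psi$. The denominator lies in $[1-n\epsilon,1]\subset[1/2,1]$. Both $U$ and $S_0(U)$ are within $n\epsilon$ of $\varphi(U)^2$ in trace norm. Hence $\|S(u)-u\|=O(\epsilon)$.

By homogeneity, let $\|g\|=1$. The function $\ell_g\circ\Phi$ is affine on $\mathcal S$ and takes values in $[0,R]$. It therefore equals $\langle\Lambda,\cdot\rangle$ for some $0\preceq\Lambda\preceq RI$. With $U=\Psi(u)$ and $Q=\Psi(q)$,

$$\begin{aligned}
\ell_g(S(u))&\le2\|\Lambda^{1/2}\varphi(U)\|_F^2\\
&\le4\langle\Lambda,\varphi(Q)^2\rangle+4R\|\varphi(U)-\varphi(Q)\|_F^2\\
&\le4\ell_g(q)+4R\|U-Q\|_F^2/\epsilon.
\end{aligned}$$

The last step uses $\varphi(Q)^2\preceq Q$ and (15). Since $\Psi$ is Lipschitz, (5) follows.

(ii) Let $\epsilon\le1/2$. Set $S(u)=u/\|u\|_p$ if $\|u\|_p\ge1-\epsilon$, and $S(u)=u$ otherwise. Then $\|S(u)-u\|\le\|S(u)-u\|_p\le\epsilon$.

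Let $p'\ge2$ be the conjugate exponent. Since $\|g\|_{p'}\le\|g\|$, it suffices to consider $\ell(x)=1-\langle\nu,x\rangle$ with $\|\nu\|_{p'}=1$. Write

$$\ell(x)=h(x)+1-\|x\|_p,\qquad h(x)=\|x\|_p-\langle\nu,x\rangle.$$

The function $h$ is nonnegative on all of $\mathbb R^m$. Put $e=\|u-q\|_p\le\sqrt m\,\|u-q\|$.

If $\|q\|_p<1/2$, then $\ell(S(u))\le2\le4\ell(q)$. So assume $\|q\|_p\ge1/2$. For $p\le2$ we have the scalar inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$. Together with the concavity of $a\mapsto a^{1/p}$, it gives

$$\|u\|_p+\|2q-u\|_p\le2\big(\|q\|_p^p+e^p\big)^{1/p}\le2\|q\|_p+4e^p.$$

Consequently,

$$h(u)\le h(u)+h(2q-u)\le2h(q)+4e^p.$$

If $\|u\|_p\ge1-\epsilon$, then $\ell(S(u))=h(u)/\|u\|_p\le4\ell(q)+8e^p$.

Otherwise, let $a=1-\|u\|_p>\epsilon$. From $a\le1-\|q\|_p+e$ and $e\le a/2+e^2/(2a)$, we get $a\le2(1-\|q\|_p)+e^2/\epsilon$. Thus

$$\ell(S(u))=h(u)+a\le2\ell(q)+4e^p+e^2/\epsilon.$$

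In every case, (5) holds with $\omega(s)=8m(s^p+s^2/\epsilon)$. ∎
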